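# The price of ε-optimality: Limits on converting approximation schemes into ε-optimization schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution is ε-optimal if it becomes optimal after each cost coefficient is changed by at most an ε-fraction. Orlin, Schulz, and Sengupta showed how to find such a solution to a 0/1 problem with n variables and non-negative costs, given an algorithm that completes partial solutions with relative error δ = ε/(2n). We study less accurate algorithms. For 200/n ≤ δ ≤ ε ≤ 1/2, if the algorithm is a black box that accepts all non-negative costs, then $2^{\Theta(\delta n/\varepsilon)}$ calls are necessary and sufficient, up to factors polynomial in n. The upper bound is deterministic. The lower bound is unconditional and holds for randomized methods.

The obstacle persists without black boxes. For every θ > 0, we construct a 0/1 problem in which relative error $n^{-1+\theta}$ is attainable in polynomial time, for all non-negative costs and all partial solutions, although finding an ε-optimal solution is NP-hard for every fixed ε < 1. We also separate approximation schemes from ε-optimization for vertex cover on a hereditary class of graphs, unless NP ⊆ DTIME($n^{O(\log\log n)}$), and for a single-machine scheduling problem with a fully polynomial-time approximation scheme, unless P = NP.

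*Keywords:* Approximation schemes; Certified algorithms; Computational complexity; Inverse optimization; Query complexity

## 1. Introduction

This paper starts from a theorem of Orlin, Schulz, and Sengupta [18] that links two measures of near-optimality. Consider a problem $\min\{cx : x\in X\}$ with $X\subseteq\mathbb Z^n_{\ge0}$ and $c\ge0$, and let $0<\varepsilon<1$. A solution is *ε-optimal* if it is optimal for some cost vector $c'$ with $(1-\varepsilon)c\le c'\le(1+\varepsilon)c$. An *ε-optimization algorithm* returns such a solution on every instance. Algorithms of this kind were later studied under the name *certified algorithms* [1,16].

An ε-optimal solution has relative error at most $2\varepsilon/(1-\varepsilon)$. Theorem 4.2 of [18] is a partial converse for $X\subseteq\{0,1\}^n$. If a fully polynomial-time approximation scheme (FPTAS) keeps working when variables are fixed, then an ε-optimal solution can be found in time polynomial in the input size and $1/\varepsilon$. The proof calls the scheme with relative error $\varepsilon/(2n)$, so it gives no polynomial bound for a polynomial-time approximation scheme (PTAS). We ask whether the factor $n$ can be avoided, and whether a PTAS suffices when ε is fixed.

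We identify 0/1 vectors with subsets of $[n]=\{1,\dots,n\}$ and write $c(S)=\sum_{j\in S}c_j$. For disjoint $I,J\subseteq[n]$, a *completion* of $\langle I,J\rangle$ is a set $z\in X$ with $z\cap I=\emptyset$ and $J\subseteq z$. A *δ-oracle* receives a query $(w,I,J)$, where $w\ge0$ is any rational cost vector. It either reports correctly that there is no completion, or returns a completion $z$ with

$$w(z\setminus J)\le(1+\delta)\,w(y\setminus J)\quad\text{for every completion } y.$$

This is the subroutine of [18], except that the costs may change between queries. Our lower bound therefore covers the original setting as well, while our algorithms use the extra freedom. By fixing all variables, one can test membership in $X$.

Conditional lower bounds for certified algorithms are known for independent set in general graphs [1] and for high-dimensional $k$-means [11]. Neither problem has a PTAS unless P = NP. We know of no earlier lower bound for a problem whose approximation scheme works for all costs and all fixings. The closest work in method is that of Esmer et al. [7,8], which builds on monotone local search [10]. They determine the exponential cost of obtaining a prescribed *approximation ratio* from black-box subroutines. Like them, we use covering families for upper bounds and a hidden set for lower bounds. In our setting, a single query already achieves the ratio that ε-optimality implies, so the difficulty has a different source.

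### Main results

Throughout, let

$$\gamma:=\frac{1+\varepsilon}{1-\varepsilon},\qquad \kappa:=\frac{\delta n(1-\varepsilon)}{\varepsilon}=\frac{2\delta n}{\gamma-1}.$$

1. Let $200/n\le\delta\le\varepsilon<1$. Up to factors polynomial in $n$, finding an ε-optimal solution requires $2^{\Omega(\kappa)}$ queries to a δ-oracle, even with unit costs and randomization (Theorem 3.3). Conversely, $2^{O(\kappa)}$ queries suffice if $\varepsilon\le1/2$, or if the costs are polynomially bounded integers (Theorems 2.3 and 2.4). For fixed ε, the error $\varepsilon/(2n)$ of [18] can thus be relaxed by a factor of order $\log n$, and by no more, if the number of queries is to stay polynomial.

2. For every $0<\theta<1$, there is an explicit 0/1 problem with a δ-oracle that runs in time $2^{(1/\delta)^\theta}$ times a polynomial, and in polynomial time when $\delta\ge n^{-1+\theta}$. Yet ε-optimization is NP-hard for every fixed $\varepsilon<1$ (Theorem 4.2). Hence "FPTAS" cannot be replaced by "PTAS" in the theorem of [18], unless P = NP.

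3. Separations also occur for classical problems, again for every fixed $\varepsilon<1$.

   (a) On a suitable hereditary class of graphs, weighted vertex cover has a PTAS that works under all fixings. It has no polynomial-time ε-optimization algorithm on this class unless NP ⊆ DTIME($n^{O(\log\log n)}$) (Theorem 5.3).

   (b) Minimizing total weighted completion time on one machine with a break has an FPTAS [14], but ε-optimization with respect to the weights is NP-hard (Theorem 5.4). Here the variables are not binary.

## 2. ε-optimization with a less accurate oracle

We assume that $n\ge2$ and $\emptyset\ne X\subseteq\{0,1\}^n$. The following characterization is standard; see [1,16].

**Observation 2.1.** *A solution $x$ is ε-optimal if and only if $c(x)-c(y)\le\varepsilon\,c(x\triangle y)$ for all $y\in X$. Equivalently, $c(x\setminus y)\le\gamma\,c(y\setminus x)$ for all $y\in X$.*

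**Proof.** Multiply the costs in $x$ by $1-\varepsilon$ and all others by $1+\varepsilon$. Among the permitted vectors $c'$, this one minimizes $c'(x)-c'(y)$ for every $y$ simultaneously. The minimum is $c(x)-c(y)-\varepsilon c(x\triangle y)$. □

The oracle may overlook an improvement whose gain is small compared with the cost of the free variables. We therefore free only a cheap part of the current solution, and try enough parts that one of them contains all the elements to be removed. The construction is a variant of linear grouping [9].

**Lemma 2.2.** *Given a set $P$, weights $w\ge0$, and an integer $\rho\ge1$, one can enumerate a family $\mathcal K(P,w,\rho)$ of at most $(|P|+1)2^{\lceil|P|/\rho\rceil}$ subsets of $P$ such that every $R\subseteq P$ lies in a member $K$ with $w(K)\le2\rho\,w(R)$. For $\rho=1$, the family contains all subsets of $P$.*

**Proof.** Sort $P$ by non-increasing weight. For each suffix of this list, cut the suffix into consecutive blocks of $\rho$ elements, the last possibly shorter, and include every union of blocks.

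Given $R\ne\emptyset$, take the suffix that begins with the first element of $R$. Let $K$ be the union of the blocks that meet $R$. Write $a_i$ and $b_i$ for the largest and smallest weight in block $i$. The sum of $b_i$ over the blocks in $K$ is at most $w(R)$. Since $a_{i+1}\le b_i$, the sum of $a_i-b_i$ over all blocks is at most $a_1\le w(R)$. Hence the sum of $a_i$ over the blocks in $K$ is at most $2w(R)$, which proves the bound. □

To make the number of improvements independent of the size of the costs, we fix variables from expensive to cheap, as in [18]. Let $U:=\max_jc_j$, which we may assume to be positive. For $k\ge0$, define

$$u_k:=Un^{-k-1},\qquad C_k:=\{j: u_k<c_j\le nu_k\},\qquad c^k(S):=c(S\cap C_k).$$

Variables of cost zero belong to no class $C_k$.

```
Initialization:
  ρ := ⌊ε/(16δ)⌋;  F := ∅;  x := the answer to the query (c, ∅, ∅).

Main Loop:
  for each k with C_k ≠ ∅, in increasing order, do        (phase k)
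    repeat
      w_j := (1 − ε/2)c_j  for j ∈ C_k ∩ x;
      w_j := (1 + ε/2)c_j  for j ∈ C_k \ x;
      w_j := c_j           for all other j;
      for each K ∈ 𝒦(x \ F, w, ρ), ask the query (w, F \ x, x \ K);
      if some answer z has w(z) ≤ w(x) − ε·u_k/8, then x := z;
    until there is no such answer;
    F := F ∪ C_k.
  return x.
```

Fig. 1. Finding an ε-optimal solution when δ ≤ ε/16.

**Theorem 2.3.** *For all $c\ge0$, $\delta>0$, and $0<\varepsilon<1$, an ε-optimal solution can be found deterministically with $O(n^4\varepsilon^{-1}2^{32\delta n/\varepsilon})$ queries to a δ-oracle and polynomial work per query.*

**Proof.** If $\delta>\varepsilon/16$, test all $2^n$ vectors. Otherwise, use the algorithm in Fig. 1. In phase $k$, every set $z$ satisfies

$$w(x)-w(z)=c(x)-c(z)-\tfrac\varepsilon2\,c^k(x\triangle z).\tag{2.1}$$

Each move therefore lowers $c(x)$ by at least $\varepsilon u_k/8$. It changes only variables outside $F$, whose total cost is at most $n^2u_k$. So there are at most $8n^2/\varepsilon$ moves in each of at most $n$ phases. Since $\rho\ge\varepsilon/(32\delta)$, Lemma 2.2 gives the bound on the number of queries.

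Call $y\in X$ a *challenger* in phase $k$ if it agrees with $x$ on $F$, differs from $x$ on $C_k$, and satisfies

$$c(x)-c(y)>\varepsilon\,c^k(x\triangle y)+\tfrac\varepsilon2\,c^{k+1}(x\triangle y).$$

We claim that the phase does not end while a challenger exists. Put $D:=c(x\triangle y)$, so that $D>u_k$. The classes after $C_{k+1}$ have total cost at most $u_k<c^k(x\triangle y)$. Thus (2.1) gives

$$w(x)-w(y)>\tfrac\varepsilon2\big(c^k(x\triangle y)+c^{k+1}(x\triangle y)\big)\ge\varepsilon D/4.$$

Some set $K$ tried by the algorithm contains $x\setminus y$ and has $w(K)\le2\rho\,w(x\setminus y)\le2\rho D$. For the corresponding query, $y$ is a completion. With $J=x\setminus K$, we have $w(y\setminus J)\le w(x\setminus J)=w(K)$. The answer $z$ hence satisfies

$$w(z)\le w(y)+\delta w(K)\le w(y)+\varepsilon D/8<w(x)-\varepsilon u_k/8.$$

This proves the claim.

It remains to show that later phases do not spoil earlier ones. We use the triangle inequality, as in Ekeland's variational principle [6]. Let $x^*$ be the output and let $y\in X$. If $c(x^*\triangle y)=0$, there is nothing to prove. Otherwise, let $C_k$ be the first class on which they differ, and let $\bar x$ be the solution at the end of phase $k$. Then $\bar x$ and $x^*$ agree on $C_0\cup\dots\cup C_k$. Since $y$ was not a challenger of $\bar x$,

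$$c(\bar x)-c(y)\le\varepsilon\,c^k(x^*\triangle y)+\tfrac\varepsilon2\,c^{k+1}(\bar x\triangle y).\tag{2.2}$$

By (2.1), each move from $x$ to $z$ in phase $k+1$ lowers the cost by at least $\frac\varepsilon2c^{k+1}(x\triangle z)$. Moves in later phases lower the cost and leave $C_{k+1}$ unchanged. Summing over these moves yields

$$c(\bar x)-c(x^*)\ge\tfrac\varepsilon2\,c^{k+1}(\bar x\triangle x^*).\tag{2.3}$$

Subtract (2.3) from (2.2) to obtain

$$c(x^*)-c(y)\le\varepsilon\,c^k(x^*\triangle y)+\tfrac\varepsilon2\,c^{k+1}(x^*\triangle y)\le\varepsilon\,c(x^*\triangle y).$$

Observation 2.1 completes the proof. □

For example, a δ-oracle that runs in time $2^{O(1/\delta)}$ times a polynomial gives an ε-optimal solution in time $2^{O(\sqrt{n/\varepsilon})}$ times a polynomial, by choosing $\delta=\sqrt{\varepsilon/n}$.

For $\varepsilon\le1/2$, the exponent in Theorem 2.3 is $O(\kappa)$. For bounded costs, this exponent can also be attained as ε approaches 1.

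**Theorem 2.4.** *Let $1/2<\varepsilon<1$, $0<\delta\le1$, and $c\in\{0,1,\dots,W\}^n$ with $W\ge1$. An ε-optimal solution can be found deterministically with $O(n^3W)\,2^{O(\kappa)}$ queries to a δ-oracle.*

**Proof.** Let $p:=\min\{n,\lfloor\gamma/3\rfloor\}$, and split $[n]$ into $p$ parts of size at most $\lceil n/p\rceil\le6n/\gamma+1$. Let $\rho:=\max\{1,\lfloor1/(6\delta)\rfloor\}$, which is at least $1/(12\delta)$.

Given the current solution $x$, consider each part $P$ and each $K\in\mathcal K(x\cap P,c,\rho)$. Ask the query $(w,\emptyset,\emptyset)$, where $w$ is zero on $x\setminus K$ and equals $c$ elsewhere. If some answer is cheaper than $x$ under $c$, move to it and repeat. There are at most $nW+1$ rounds, each with $O(n^2)2^{O(\delta n/\gamma)}$ queries, and $\delta n/\gamma\le\kappa$.

Suppose that $x$ is not ε-optimal. Then some $y\in X$ has $c(x\setminus y)>\gamma c(y\setminus x)$. For some part $P$, the set $R:=(x\setminus y)\cap P$ therefore has $c(R)>3c(y\setminus x)$. One of the sets $K$ tried for $P$ contains $R$ and satisfies $\delta c(K\setminus R)\le c(R)/3$. This follows from Lemma 2.2 if $\delta\le1/6$, and otherwise we take $K=R$. The answer $z$ to this query satisfies

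$$w(z)\le(1+\delta)\big(c(K\setminus R)+c(y\setminus x)\big)<c(K\setminus R)+\tfrac13c(R)+\tfrac23c(R)=c(K).$$

Thus $c(z)\le c(x\setminus K)+w(z)<c(x)$, and the algorithm does not stop at $x$. □

## 3. A matching lower bound

It is convenient to describe a solution $x$ by the set $[n]\setminus x$ that it *omits*. Let $0\le t<s$ be integers, and let $\mathcal R$ be a family of $s$-element subsets of $[n]$. Define $X(t,\mathcal R)$ to consist of all solutions that omit at most $t$ elements, together with all solutions that omit a subset of some $R\in\mathcal R$.

**Lemma 3.1.** *Suppose that all costs are 1, that $s>\gamma t$, and that $\mathcal R\ne\emptyset$. Then the set omitted by any ε-optimal solution in $X(t,\mathcal R)$ is a member of $\mathcal R$.*

**Proof.** Let $x$ omit $O$, and let $y$ omit $R\in\mathcal R$. Then $x\setminus y=R\setminus O$ and $y\setminus x=O\setminus R$. If $|O|\le t$ and $i:=|O\cap R|$, then

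$$|R\setminus O|=s-i>\gamma(t-i)\ge\gamma|O\setminus R|.$$

If $O$ is a proper subset of $R$, then $|R\setminus O|>0=\gamma|O\setminus R|$. In both cases, $x$ violates Observation 2.1. □

We next show that a query, whatever its weights, can detect $R$ only through one of $n+1$ sets. Fix a query $(w,I,J)$, and call the indices outside $I\cup J$ *free*. The *level sets* of the query are

$$Z_\tau:=I\cup\{j\text{ free}: w_j>\tau\},\qquad\tau\ge0.$$

At most $n+1$ of them are distinct. We say that a set $Z$ *exposes* $R$ if

$$|Z\cap R|>t+\delta\,|Z\setminus R|.\tag{3.1}$$

In that case,

$$|Z\cap R|>t\qquad\text{and}\qquad|Z|<s+(s-t)/\delta.\tag{3.2}$$

The *default answer* omits $I$ and the $t-|I|$ heaviest free indices, or all free indices if there are fewer. If $|I|>t$, it reports that no completion exists. The default answer does not depend on $\mathcal R$, and it is best among the completions that omit at most $t$ elements.

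Let $\beta_0$ be the value $w(z\setminus J)$ of the default answer. Let $\beta_R$ be the least value of a completion that omits a subset of $R$. In either case, the value is ∞ if there is no such completion.

**Lemma 3.2.** *If no level set exposes $R$, then $\beta_0\le(1+\delta)\beta_R$.*

**Proof.** The weight of a set is the integral over $\tau\ge0$ of the number of its elements that are heavier than τ. A completion that omits a subset of $R$ exists exactly when $I\subseteq R$, and then it is best to omit $R\setminus J$. Consequently,

$$\beta_0=\int_0^\infty\max\{|Z_\tau|-t,0\}\,d\tau,\qquad\beta_R=\int_0^\infty|Z_\tau\setminus R|\,d\tau.$$

These formulas include the infinite cases, because every level set contains $I$. If $Z_\tau$ does not expose $R$, then $|Z_\tau|-t\le(1+\delta)|Z_\tau\setminus R|$. Integrating proves the lemma. □

**Theorem 3.3.** *Let $200/n\le\delta\le\varepsilon<1$, and let all costs be 1. Suppose that a randomized algorithm accesses $X$ through at most $Q$ queries and finds an ε-optimal solution with probability at least $1/2$, for every non-empty $X\subseteq\{0,1\}^n$ and every δ-oracle for $X$. Then*

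$$Q\ge\frac{2^{\kappa/200-1}-1}{n+1}.$$

**Proof.** Let $t:=\lfloor\kappa/400\rfloor$ and $s:=\lfloor\gamma t\rfloor+1$. Then

$$t\le\frac n{400},\qquad s-t\le(\gamma-1)t+1\le\frac{\delta n}{200}+1\le\frac{\delta n}{100},$$

and so $s\le n/80$. Choose an $s$-element set $R$ uniformly at random, and let $X:=X(t,\{R\})$. The oracle gives the default answer if no level set exposes $R$, and an exact answer otherwise. By Lemma 3.2, it is a δ-oracle.

We claim that any fixed set $Z$ exposes $R$ with probability at most $2^{-\kappa/200}$. By (3.2), we may assume that $|Z|<n/80+n/100<n/40$. The expected size of $Z\cap R$ is then

$$\mu=\frac{t|Z|}n+\frac{(s-t)|Z|}n\le\frac{t+\delta|Z|}{40}.$$

Inequality (3.1) can be written as $(1+\delta)|Z\cap R|>t+\delta|Z|$. Since $\delta<1$, it implies $|Z\cap R|>20\mu$. Let $a$ be the least integer greater than both $t$ and $20\mu$. A union bound over the $a$-element subsets of $Z$ gives

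$$\Pr[Z\text{ exposes }R]\le\binom{|Z|}a\Big(\frac sn\Big)^a\le\Big(\frac{e\mu}a\Big)^a\le4^{-(t+1)}\le2^{-\kappa/200},$$

as claimed.

Now fix the random bits of the algorithm. Consider the run, cut off after $Q$ queries, in which every query receives the default answer. This run is independent of $R$. It determines at most $Q(n+1)$ level sets and at most one output, which omits a set $O$. If none of these level sets exposes $R$, the actual run is identical to it. By Lemma 3.1, the actual run then succeeds only if $O=R$, in which case $O$ exposes $R$. The success probability is therefore at most $(Q(n+1)+1)2^{-\kappa/200}$. Averaging over the random bits completes the proof. □

Theorems 2.3 and 3.3 together determine the accuracy that a polynomial conversion needs.

**Corollary 3.4.** *Fix $0<\varepsilon<1$, and let $\delta=\delta(n)\le\varepsilon$. Polynomially many queries to a δ-oracle suffice to find an ε-optimal solution of every 0/1 problem with non-negative costs if and only if $\delta=O((\log n)/n)$.*

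## 4. Approximation schemes and NP-hardness

Theorem 3.3 leaves open whether one could do better by looking inside the approximation scheme. To rule this out, we let the members of $\mathcal R$ encode the satisfying assignments of a formula. The scheme must then find $R$ whenever a level set exposes it, which is a list decoding task. Encoding NP witnesses by list-decodable codes is an idea of Kumar and Sivakumar [15]. The code below and its decoder are those of Guruswami and Rudra [13]; we include the short argument for our parameters.

Fix an integer $r\ge3$. For a 3-CNF formula φ with $v\ge2$ variables, put

$$h:=v^r,\qquad t:=rvh.$$

Let $q$ be the least prime with $q\ge vt$, so that $q\le2rv^{r+2}$. Let ω be the least generator of $\mathbb F_q^*$. The ground set is $\mathbb F_q^{r+1}$, which has $n=q^{r+1}$ elements. For $f\in\mathbb F_q[T]$ of degree less than $v$, let

$$R_f:=\big\{(a,f(a),f(\omega a),\dots,f(\omega^{r-1}a)) : a\in\mathbb F_q\big\}.$$

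This set has $s=q$ elements, and any $v$ of them determine $f$ by interpolation.

**Lemma 4.1** (after [13]). *Given $Z\subseteq\mathbb F_q^{r+1}$ with $|Z|<h^{r+1}$, one can list all $f$ of degree less than $v$ with $|Z\cap R_f|>t$, deterministically and in time polynomial in $n$.*

**Proof.** By linear algebra, find a non-zero polynomial $G(T,Y_1,\dots,Y_r)$ that has degree less than $h$ in each variable and vanishes on $Z$. For any $f$ as in the statement, the polynomial

$$G(T,f(T),f(\omega T),\dots,f(\omega^{r-1}T))$$

has more than $t$ roots. Its degree is at most $(h-1)(1+r(v-1))<t$, so it is zero.

A root ζ of $T^{q-1}-\omega$ satisfies $\zeta^{q^i}=\omega^i\zeta$ and hence has $q-1$ distinct conjugates. Therefore $\mathbb E:=\mathbb F_q[T]/(T^{q-1}-\omega)$ is a field. In this field, $f(T)^{q^i}=f(\omega^iT)$. It follows that $f$ is a root of

$$G^*(Y):=G(T,Y,Y^q,\dots,Y^{q^{r-1}})\in\mathbb E[Y].$$

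Since $h\le q-1$, distinct monomials in $Y_1,\dots,Y_r$ become distinct powers of $Y$, and their non-zero coefficients remain non-zero in $\mathbb E$. So $G^*$ is non-zero, of degree less than $q^r$.

The roots of a polynomial over a finite field can be found deterministically in time polynomial in its degree, the characteristic, and the extension degree [3]. Each root of $G^*$ has a unique representative of degree less than $q-1$, which we test directly. □

Let $\mathcal R_\varphi$ consist of the sets $R_f$ for which the $v$ coefficients of $f$ lie in $\{0,1\}$ and form a satisfying assignment of φ. An instance of the problem $\Pi_r$ is a formula φ together with a list of $n$ non-negative costs. Its feasible set is $X(t,\mathcal R_\varphi)$. This set is never empty, and membership in it can be tested in polynomial time by interpolation.

**Theorem 4.2.** *Let $0<\theta<1$ and $r\ge3/\theta$.*

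(a) *The problem $\Pi_r$ has a deterministic δ-oracle that runs in time $2^{(1/\delta)^\theta}$ times a polynomial in the input size. For $\delta\ge n^{-1+\theta}$, it runs in polynomial time.*

(b) *For every fixed $0<\varepsilon<1$, finding an ε-optimal solution of $\Pi_r$ is NP-hard, even with unit costs.*

**Proof.** (a) Let $\delta_0:=2q/h^{r+1}$, so that $\delta_0\le4rv^{2-r^2}$. Since $n=\Theta(v^{r^2+3r+2})$, we have $\delta_0n=O(v^{3r+4})=o(n^{3/r})$. Once $v$ exceeds a constant depending on $r$, it follows that

$$\delta_0\le n^{-1+\theta}\qquad\text{and}\qquad\delta_0\le v^{-r}.$$

Any query can be answered exactly by enumerating the $2^v$ assignments. We do this if $v$ is at most that constant or if $\delta<\delta_0$. When $v$ exceeds the constant and $\delta<\delta_0$, we have $v<(1/\delta)^{1/r}\le(1/\delta)^\theta$, so the time bound holds.

In the remaining case, we may assume that $\delta=\delta_0$. Apply Lemma 4.1 to every level set with fewer than $h^{r+1}$ elements, and keep the polynomials that encode satisfying assignments. Return the best among the default answer and the best completions for the sets $R_f$ found.

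By (3.2), a level set that exposes some $R\in\mathcal R_\varphi$ has fewer than $2q/\delta_0=h^{r+1}$ elements and meets $R$ in more than $t$ elements. Thus every exposed $R$ is found. For every other $R$, Lemma 3.2 gives $\beta_0\le(1+\delta)\beta_R$. The answer is therefore valid, and it is computed in polynomial time.

(b) Add dummy variables to φ until $v>\gamma$. Then $s\ge vt>\gamma t$, and the instance with unit costs has polynomial size. If φ is satisfiable, Lemma 3.1 shows that every ε-optimal solution omits $s$ elements. If it is not, every feasible solution omits at most $t$. □

## 5. Separations for specific optimization problems

Both examples in this section rest on the invariance of ε-optimality under translation, which was emphasized in [18]. Relative error can be small because the objective contains a large constant, but such a constant does not help in finding an ε-optimal solution.

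### 5.1. Vertex cover

Call a vertex of degree three a *branch vertex*. Let $\mathcal B$ be the class of graphs of maximum degree at most three in which any two branch vertices are at distance greater than $\log_2\log_2b$. Here $b$ is the number of branch vertices, and there is no condition if $b\le2$.

To *substitute* a graph for a vertex $u$ is to replace $u$ by a copy of that graph and to join the entire copy to the former neighbors of $u$. Let $\mathcal G$ be the closure of $\mathcal B$ under substitution. The class $\mathcal B$ is hereditary, that is, closed under taking induced subgraphs. Hence so is $\mathcal G$.

**Lemma 5.1.** *On $\mathcal B$, weighted vertex cover can be approximated within $1+\delta$ in time $g(\delta)$ times a polynomial in the input size, for some function $g$.*

**Proof.** We use Baker's shifting technique [2]. Let $d:=\lceil1/\delta\rceil$. If $b\le2^{2^{2d+1}}$, enumerate the choices for the branch vertices and solve the remaining paths and cycles exactly.

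Otherwise, any two branch vertices are more than $2d+1$ apart. Define the *level* of a vertex as its distance, possibly infinite, from the set of branch vertices. For $1\le i\le d$, consider the subgraph induced by the levels at most $i$ and the subgraph induced by the levels at least $i$. Each of their components has at most one branch vertex, so both subgraphs can be solved exactly. The union of the two solutions is a cover. Its weight is at most the weight of an optimal cover $C^*$ plus the weight of the part of $C^*$ in level $i$. The best choice of $i$ gives at most $(1+1/d)w(C^*)$. □

The key point is that the error does not accumulate under substitution.

**Lemma 5.2.** *The conclusion of Lemma 5.1 also holds on $\mathcal G$.*

**Proof.** A *module* is a vertex set $M$ whose members all have the same neighbors outside $M$. In a graph $G=(V,E)\in\mathcal G$, search for a module with $2\le|M|<|V|$. This takes polynomial time [17]. If there is none, then $G\in\mathcal B$ and Lemma 5.1 applies.

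Otherwise, recursively find a cover $C_1$ of $G[M]$. Form $G'$ by shrinking $M$ to one vertex $u$ of weight $w(M)-w(C_1)$, and recursively find a cover $C_2$ of $G'$. Both graphs are isomorphic to induced subgraphs of $G$, so they lie in $\mathcal G$. Return $(C_2\setminus\{u\})\cup M$ if $u\in C_2$, and $C_1\cup C_2$ otherwise. This is a cover of $G$ whose weight is the sum of the weights of $C_1$ and $C_2$. The two graphs have $|V|+1$ vertices together, so the recursion has at most $|V|$ leaves.

Let $\tau,\tau_1,\tau_2$ be the optimal values for $G$, $G[M]$, and $G'$. By induction, it suffices to show that $\tau_1+\tau_2\le\tau$. Let $C^*$ be an optimal cover of $G$. If $M\subseteq C^*$, then $(C^*\setminus M)\cup\{u\}$ covers $G'$ and has weight $\tau-w(C_1)\le\tau-\tau_1$. Otherwise, $C^*$ contains all neighbors of $M$ outside $M$. Then $C^*\setminus M$ covers $G'$, while $C^*\cap M$ covers $G[M]$. □

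For independent sets, in contrast, substitution amplifies gaps. This is a familiar argument [12], which has been applied to graphs of bounded twin-width [4]. The link between certified algorithms for vertex cover and for independent set is noted in [1,16].

**Theorem 5.3.** *Weighted vertex cover on $\mathcal G$ has a δ-oracle that runs in time $g(\delta)$ times a polynomial. Unless* NP ⊆ DTIME($n^{O(\log\log n)}$), *it has no polynomial-time ε-optimization algorithm for any fixed $0<\varepsilon<1$, even with unit costs.*

**Proof.** A pair $\langle I,J\rangle$ has a completion exactly when $I$ is independent. In that case, put $J$ and all neighbors of $I$ into the cover, delete them together with $I$, and apply Lemma 5.2 to the rest. This gives the oracle.

Now let all costs be 1. Let $O$ be the complement of an ε-optimal cover, and let $O^*$ be a maximum independent set. By Observation 2.1, $|O^*\setminus O|\le\gamma|O\setminus O^*|$, and hence $|O^*|\le\gamma|O|$. So an ε-optimization algorithm approximates the independence number α within a factor of γ.

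There is a constant $\eta>0$ for which the following task is NP-hard [5]: given a cubic graph $H$ on $m$ vertices and a number $0\le a\le m$, distinguish $\alpha(H)\le a$ from $\alpha(H)\ge a+\eta m$. Let $\ell:=\lceil\log_2\log_2m\rceil$, and insert $2\ell$ new vertices into each edge of $H$. The resulting graph $H_1$ lies in $\mathcal B$. Inserting two vertices into an edge raises α by exactly one [19], so $\alpha(H_1)=\alpha(H)+3\ell m/2$. The two thresholds for $\alpha(H_1)$ thus differ by a factor of at least $1+\eta/(3\ell)$.

Obtain $H_{i+1}$ by substituting $H_i$ for every vertex of $H_1$. Then $H_k\in\mathcal G$ and $\alpha(H_k)=\alpha(H_1)^k$. For $k:=\lceil3\gamma\ell/\eta\rceil$, the thresholds for $\alpha(H_k)$ differ by a factor of at least $1+\gamma$. The graph $H_k$ has $(m+3\ell m)^k=m^{O(\log\log m)}$ vertices. A polynomial-time ε-optimization algorithm would therefore distinguish the two cases in time $m^{O(\log\log m)}$. □

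### 5.2. Single-machine scheduling with a break

Jobs with positive integer processing times $p_j$ and weights $w_j$ are to be processed without interruption on one machine, which is unavailable during one given interval. The objective is to minimize $\sum_jw_jC_j$, where $C_j$ is the completion time of job $j$. The feasible set consists of the integer vectors of completion times, and the cost vector is $w$. Kellerer and Strusevich [14] gave an FPTAS for this problem.

**Theorem 5.4.** *For every fixed $0<\varepsilon<1$, it is NP-hard to find a schedule that is ε-optimal with respect to the weights.*

**Proof.** We reduce from subset sum [12], with positive integers $a_1,\dots,a_m$ and an integer target $0<b<A:=\sum_ja_j$. The machine is unavailable between times $b$ and $b+1$. For $1\le j\le m$, let $p_j:=a_j$ and $w_j:=1$. Add a job 0 with

$$w_0:=\lfloor2\gamma mA\rfloor+1,\qquad p_0:=\lfloor\gamma w_0A\rfloor+1.$$

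Consider a schedule that is optimal for weights $w'$ with $(1-\varepsilon)w\le w'\le(1+\varepsilon)w$. Job 0 is too long to run before the break. The jobs after the break run without idle time, and an adjacent exchange shows that they are in non-increasing order of $w'_j/p_j$. For $j\ge1$, we have $w'_0/p_0<(1-\varepsilon)/A\le w'_j/p_j$, so job 0 is last. If $E$ is the set of jobs before the break, then

$$C_0=b+1+A-a(E)+p_0.$$

Suppose that some subset sums to $b$, but that $a(E)<b$. Schedule that subset before the break and the other jobs after it, with job 0 last. The cost of job 0 falls by at least $(1-\varepsilon)w_0>2(1+\varepsilon)mA$. All other jobs finish by time $2A$, so their total cost is at most $2(1+\varepsilon)mA$. This contradicts optimality. Hence $a(E)=b$ exactly when the subset sum instance has a solution. □

Thus an FPTAS alone does not yield polynomial-time ε-optimization, unless P = NP. The theorem concerns perturbations of the objective only. It does not address the variant in [18] in which processing times may change.

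## 6. Concluding remarks

For fixed ε, a polynomial black-box conversion needs relative error of order $(\log n)/n$. Unless P = NP, no general polynomial-time conversion, black-box or not, works with error $n^{-1+\theta}$. The conversion of Orlin, Schulz, and Sengupta is therefore nearly the best possible, and an ε-optimization scheme for a problem that has only a PTAS must use further structure of that problem.

Three questions remain. Theorem 3.3 does not cover $\delta<200/n$, which matters when ε tends to zero with $n$. We do not know whether the dependence on $W$ can be removed from Theorem 2.4. Finally, the class $\mathcal G$ was built for our purpose, and it would be interesting to find a previously studied class of graphs with the same behavior.
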